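\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Plat}{\mathrm{Plat}}
\newcommand{\Vs}{\mathcal{V}^*}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{Oracle inequalities over a collection of black-box contextual bandit algorithms: the optimal constant, and when it equals one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a master algorithm can match the actual regret of the best of $J$ black-box contextual bandit algorithms, in the way that cross-validation matches the best of $J$ estimators. The answer depends on the shape of the regret curves.

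We give a master that uses no candidate regret bounds. Its regret is at most a constant times that of the best base algorithm, plus $\widetilde{\mathcal O}(\sqrt T)$, unless the best average regret goes through a long plateau. If the best average regret keeps decreasing at least as fast as $n^{-\beta}$, with $\beta<1/2$, the optimal leading constant is exactly $1+(J-1)/\beta$.

We then characterize the scale-invariant classes of regret curves over which, in the absence of plateaus, the constant can be brought down to one. They are the classes in which any initial segment of a curve determines the whole curve. Mixtures of power laws and completely monotone learning curves are examples. The guarantees are non-asymptotic and free of gap conditions, and the best algorithm may change with the horizon.
\end{abstract}

\section{Introduction}

In a stochastic contextual bandit (CB) problem, a learner goes through $T$ rounds. In each of them it
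\begin{enumerate}
\item sees a context, drawn afresh from a fixed distribution,
\item picks one of $K$ actions,
\item collects the reward of that action, without seeing the other rewards.
\end{enumerate}
Which CB algorithm does best depends on the environment and on $T$. One would therefore like a \emph{master} that receives $J$ base algorithms and does about as well as the best of them. In supervised learning, cross-validation does this. Its risk is at most $1+\epsilon$ times the actual risk of the best candidate, plus a small remainder \citep{dudoit}. The bandit analogue of this \emph{oracle inequality} is
\begin{equation}\label{eq:goal}
\Reg(T)\le C\min_{j\in[J]}R_j(T)+\widetilde{\mathcal O}(\sqrt T),
\end{equation}
where $R_j(T)$ is the regret that algorithm $j$ would incur on its own in the environment at hand. We speak of \emph{oracle equivalence} when $C$ can be taken arbitrarily close to one. \citet{bibaut} argued that this is the guarantee practitioners want, and left its attainability open.

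Most masters compete with a regret \emph{bound} and not with $R_j(T)$. CORRAL and its variants \citep{agarwal,pacchiano2020a,arora} are tuned using such bounds, and regret balancing \citep{abbasi,pacchiano2020b} takes them as inputs. The EnsBFC master of \citet{bibaut} compares the base algorithms at equal sample sizes. It attains the best of their announced rates, with a constant that depends on the gaps between their limiting values.

The work closest to ours is that of \citet{pacchiano2024}, whose masters need no candidate bound. If some base algorithm has realized regret at most $d\sqrt n$ for all $n\le T$, with $d\ge1$, they obtain regret $\widetilde{\mathcal O}(dJ\sqrt T+d^2\sqrt{JT})$. This is quadratic in $d$. When the best algorithm has regret $T^{2/3}$, the guarantee is $T^{5/6}$. Lower bounds of \citet{pacchiano2020a}, \citet{abbasi} and \citet{marinov} show that some such loss is unavoidable in the worst case. They leave open on which problems \eqref{eq:goal} can be had, and with what constant.

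We answer these questions in terms of the \emph{oracle curve} $R_*(n):=\min_jR_j(n)$.
\begin{itemize}
\item Theorem \ref{thm:upper} proves \eqref{eq:goal} for arbitrary base algorithms, with one extra term. That term vanishes unless $R_*(n)/n$ has a long plateau. The bound is never worse in order than the one quoted above, and it gives $T^{2/3}$ when $R_*(n)\asymp n^{2/3}$.
\item Theorem \ref{thm:lower} shows that plateaus are a real obstruction and that our constant is optimal. Over problems where $n^\beta R_*(n)/n$ is nonincreasing, the best constant is $1+(J-1)/\beta$. Restarting the base algorithms, sharing data among them or reading their code can lower it by at most one, even with two actions.
\item Theorem \ref{thm:equiv} gives a necessary and sufficient condition for oracle equivalence. Suppose that the oracle curve has no plateau and that, up to linear misspecification terms, the regret curves are close to a known scale-invariant class. Oracle equivalence is then possible if and only if the class has a unique continuation property.
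\end{itemize}

Several ingredients come from earlier work. Our master combines the equal sample sizes of \citet{bibaut} with regret estimates based on a lower confidence bound, as in \citet{pacchiano2024}. Excluding plateaus is analogous to the self-similarity and polished tail conditions for adaptive confidence sets \citep{gine,szabo}. \citet{gur} impose self-similarity on the reward function of a bandit, whereas our condition concerns only the lower envelope of the regret curves. \citet{cella} extrapolate parametric learning curves with a known exponent in order to identify a learner with small final loss. Competitive ratios are also known for improving bandits \citep{blum,li}. These are ratios of rewards, and they do not control ratios of regrets.

Section \ref{sec:setting} sets up the problem and section \ref{sec:alg} describes the masters. Section \ref{sec:guarantees} states the theorems, and section \ref{sec:examples} gives examples. Proofs are in the appendix.

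\section{Problem setting}\label{sec:setting}

\subsection{Master and base algorithms}

We use the protocol of \citet{bibaut}, with rewards in $[0,1]$. There are $J\ge2$ base algorithms. At round $t$, the master picks an index on the basis of its past observations, possibly at random. The chosen algorithm handles the new context, and it alone is updated. Its \emph{internal time} $n(j,t)$ is the number of times it has been picked in the first $t$ rounds.

Since contexts are i.i.d., we may generate in advance an infinite stand-alone run of each algorithm, independently across algorithms. The $n$-th time the master picks $j$, it observes the $n$-th round of run $j$. We write $S_j(n)$ for the total reward of the first $n$ rounds of this run, and $v(j,n)$ for the value of the policy used in its $n$-th round.

\subsection{Regret curves}

Let $\Vs\le1$ be an upper bound on the value of every policy that the base algorithms can propose. It may be the best value over their policy classes, or the value of the optimal measurable policy. The master does not know it. We define
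\[
R_j(n):=\sum_{s=1}^n\big(\Vs-v(j,s)\big),\qquad R_*(n):=\min_{j\in[J]}R_j(n),\qquad \Reg(T):=\sum_{j=1}^JR_j(n(j,T)).
\]
The curves $R_j$ and $R_*$ are random, start at $0$ and have increments in $[0,1]$. The expectation of $\Reg(T)$ is the pseudo-regret of the master, and $E[R_*(T)]\le\min_jE[R_j(T)]$.

We fix a failure probability $p\in(0,1)$ and define the noise level
\[
w(n):=\sqrt{n\log(4Jn^3/p)}\ \ge\sqrt n .
\]

\subsection{Plateaus and regularity}

\begin{definition}[Plateau]\label{def:plateau}
Let $\kappa\ge2$ and $\theta\in(0,1/2]$. A time $m\ge1$ is a $(\kappa,\theta)$-plateau if, for every integer $0\le s\le(1-\theta)m$,
\[
R_*(m)-R_*(s)>\Big(1-\frac1\kappa\Big)\Big(1-\frac sm\Big)R_*(m)+2w(m).
\]
\end{definition}

At a plateau, the recent regret per round of the oracle is still nearly as large as its average since the start. The next condition says instead that the average regret keeps falling at a polynomial rate.

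\begin{definition}[Regularity]\label{def:regular}
Let $L\ge1$ and $\beta\in(0,1/2]$. The oracle curve is $(L,\beta)$-regular up to $T$ if
\[
R_*(s)\ge L^{-1}(s/m)^{1-\beta}R_*(m)-w(m)\qquad\text{for all }1\le s\le m\le T .
\]
\end{definition}

Regularity does not tell the master the order of $R_*(T)$, which can be anything from $0$ to $T^{1-\beta}$. Individual algorithms may stall, deteriorate or overtake each other any number of times.

\subsection{Shape classes}

Oracle equivalence will require information on the individual curves. We rescale time to $[0,1]$.

\begin{definition}[Shape class]\label{def:shape}
A shape class is a nonempty set $\cC$ of concave functions $f:[0,1]\to[0,\infty)$ with $f(0)=0$, such that
\begin{enumerate}
\item for some $0<\gamma\le\gamma'<1$ and all $f\in\cC$, $u^{-\gamma}f(u)$ is nondecreasing and $u^{-\gamma'}f(u)$ is nonincreasing,
\item $u\mapsto af(bu)$ belongs to $\cC$ whenever $f\in\cC$, $a\ge0$ and $b\in(0,1]$,
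\item $\cC$ is closed under uniform convergence.
\end{enumerate}
It has \emph{unique continuation} if, for $f,g\in\cC$ and $c\in\mathbb R$, the identity $f(u)-g(u)=cu$ holds on $[0,1]$ as soon as it holds on $[0,u_0]$ for some $u_0>0$.
\end{definition}

We say that the regret curves are \emph{$\rho$-close to $\cC$ at horizon $T$} if, for each $j$, there are $f_j\in\cC$ and $c_j\ge0$ such that $h_j(u):=c_ju+f_j(u)$ satisfies
\begin{equation}\label{eq:close}
|R_j(n)-h_j(n/T)|\le\rho\,h_j(1)+w(T)\qquad\text{for all }0\le n\le T.
\end{equation}
The linear term accounts for misspecification, and $f_j$ for learning. Both are unknown and may depend on $T$ and on the run.

\section{Algorithm description}\label{sec:alg}

The master cannot measure regret against $\Vs$. It uses instead the highest value $\widehat V$ that any algorithm has demonstrably achieved over any stretch of its run. An algorithm that improves thereby reveals its own past regret. The smallest of the regrets measured in this way, multiplied by $\kappa$, serves as a budget for all the algorithms. Among those within budget, the master picks the one with the smallest internal time.

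\begin{algorithm}[h]
\caption{Fair Comparison within a Budget (FCB)}\label{alg:fcb}
\begin{algorithmic}
\State \textbf{Input:} base algorithms, $\kappa\ge2$, $\theta\in(0,1/2]$, $p\in(0,1)$.
\For{$t\ge1$}
\State Let $n_j:=n(j,t-1)$ for each $j$.
\State Let $\widehat V$ be the maximum of $0$ and of $\dfrac{S_j(u)-S_j(s)-w(u)}{u-s}$ over $j\in[J]$ and $0\le s<u\le n_j$.
\State Let $G_j:=n_j\widehat V-S_j(n_j)$ for each $j$, and $b:=\max(0,\min_jG_j)$.
\State Set the budget $H:=\kappa b+8\kappa w(t)/\theta$.
\State Among the indices with $G_j\le H$, pick one with the smallest $n_j$, and run it for one round.
\EndFor
\end{algorithmic}
\end{algorithm}

The second master knows $T$ and a shape class $\cC$. It uses FCB for a short pilot, extrapolates the observed curves, and commits. A pilot that gave equal time to all algorithms would not do, since a poor algorithm could cost far more than $R_*(T)$ during that time.

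\begin{algorithm}[h]
\caption{FCB with extrapolation}\label{alg:extra}
\begin{algorithmic}
\State \textbf{Input:} $T$, $\cC$, $\kappa$, $p$, and $\eta,\eta',\rho\in(0,1)$.
\State Run FCB with $\theta=1/2$ for $T_0:=\lfloor\eta T\rfloor$ rounds. Let $\mathcal S:=\{j:n(j,T_0)\ge\eta'T\}$.
\State For $j\in\mathcal S$, let $(\widehat v_j,\widehat f_j)$ minimize, over $(v,f)\in\mathbb R\times\cC$,
\[
\max_{0\le n\le\lceil\eta'T\rceil}\big|S_j(n)-nv+f(n/T)\big|+\rho f(1).
\]
\State Give all remaining rounds to an index $\widehat\jmath\in\mathcal S$ that maximizes the forecast $T\widehat v_j-\widehat f_j(1)$.
\end{algorithmic}
\end{algorithm}

\section{Regret guarantees of the master algorithms}\label{sec:guarantees}

\subsection{An oracle inequality}

Our first result makes no assumption on the base algorithms. With the convention $\max\emptyset=0$, let
\[
\psi_T(t):=\max\Big\{\frac{R_*(m)}m:\ m\le T\text{ is a $(\kappa,\theta)$-plateau and }R_*(m)\ge\kappa w(t)\Big\},
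\qquad \Plat(T):=2\sum_{t=1}^T\psi_T(t).
\]

\begin{theorem}[Oracle inequality]\label{thm:upper}
With probability at least $1-p$, FCB satisfies, for all $T\ge1$,
\[
\Reg(T)\le\big(1+(J-1)\kappa\big)R_*(T)+\frac{10J\kappa}\theta\,w(T)+\Plat(T).
\]
\end{theorem}

\begin{corollary}[Regular oracle curves]\label{cor:regular}
On the event of theorem \ref{thm:upper}, the following holds for all $T$.
\begin{enumerate}
\item[(i)] Let $\epsilon\in(0,1]$, $\kappa=(1+\epsilon)/\beta$ and $\theta=\epsilon/(1+\epsilon)$. If $R_*$ is $(1,\beta)$-regular up to $T$, then
\[
\Reg(T)\le\Big(1+(1+\epsilon)\frac{J-1}\beta\Big)\min_jR_j(T)+\frac{40J}{\beta\epsilon}\,w(T).
\]
\item[(ii)] Let $\kappa\ge(2L)^{1/\beta}$ and $\theta=1/2$. If $R_*$ is $(L,\beta)$-regular up to $T$, then $\Reg(T)\le J\kappa\,(R_*(T)+20w(T))$.
\end{enumerate}
\end{corollary}

\begin{remark}
Let $d:=\max_{m\le T}R_*(m)/\sqrt m$. Since $R_*(m)/m\le d^2/R_*(m)$, we have $\psi_T(t)\le d^2/(\kappa\sqrt t)$. With $\kappa=2$ and $\theta=1/2$, theorem \ref{thm:upper} therefore gives, on every problem,
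\[
\Reg(T)\le2dJ\sqrt T+2d^2\sqrt T+40Jw(T).
\]
This implies the bound of \citet{pacchiano2024} quoted in the introduction. The quadratic term comes entirely from plateaus.
\end{remark}

\begin{remark}
The proof also allows a nondecreasing sequence $\kappa_t$. One then reads $\kappa_T$ in the first two terms of the bound and $\kappa_t$ in $\psi_T(t)$. With $\kappa_t=2+\log t$ and $\theta=1/2$, FCB needs neither $L$ nor $\beta$. On regular problems its regret is $\widetilde{\mathcal O}(JR_*(T)+J\sqrt T)$, plus a constant that depends only on $(L,\beta)$.
\end{remark}

\subsection{The optimal constant}

Let $f$ be nondecreasing and concave on $\{0,\dots,m\}$, with $f(0)=0$. Let $\delta:=f(m)-f(m-1)$ and $I:=f(m)-\delta m$ be the slope and intercept of its last tangent. Define
\[
f_1(n):=f(n\wedge m),\qquad f_0(n):=f(n\wedge m)-\delta\,(n\wedge m).
\]
Both curves are flat after $m$, at heights $f(m)$ and $I$. The next theorem shows that a learner that does well when $R_*=f_1$ must pay about $(J-1)f(m)$ when $R_*=f_0$, although the oracle then pays only $I$.

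\begin{theorem}[Lower bound]\label{thm:lower}
Let $\epsilon\in(0,1/2]$ and $T\ge8Jm/\epsilon$. Suppose that $f(1)\le1/(16J)$, $0<\delta\le\epsilon/(16J)$ and $f(m)\ge\epsilon^{-2}\log(2T)$. There exist $J$ base algorithms, an environment $\cE_0$ and finitely many alternative environments, all with two actions, with the following properties. Regrets are relative to the optimal measurable policy.
\begin{enumerate}
\item[(i)] Under $\cE_0$, $R_*=f_0$. Under each alternative, $R_*=f_1$ with probability at least $1-1/T$.
\item[(ii)] Consider any CB algorithm whose pseudo-regret at $T$ is below $\epsilon\delta T-1$ under every alternative. Its pseudo-regret under $\cE_0$ is at least $(1-\epsilon)^3(J-1)f(m)$. If it is a master over the $J$ base algorithms, its pseudo-regret under $\cE_0$ is at least $(1-\epsilon)^3\big(I+(J-1)f(m)\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact leading constant]\label{cor:exact}
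Let $\beta\in(0,1/2)$ and $a\in(1/2,1-\beta)$. Consider the problems whose oracle curve is $(1,\beta)$-regular up to $T$ with probability at least $1-1/T$. Call $C$ achievable if, for all large $T$, some master satisfies
\[
E[\Reg(T)]\le C\min_jE[R_j(T)]+T^a
\]
on all of them. The infimum of the achievable constants is
\[
1+\frac{J-1}\beta .
\]
If masters are replaced by arbitrary CB algorithms, which may depend on the base algorithms, the infimum is still at least $(J-1)/\beta$.
\end{corollary}

\begin{remark}
Theorem \ref{thm:lower} is not limited to power laws. Suppose that a concave curve $f$ has a $(\kappa,\theta)$-plateau at $m'$, and that $m:=\lfloor(1-\theta)m'\rfloor\ge1$. The slope $D$ of its chord over $[m,m']$ satisfies $\delta\ge D>(1-1/\kappa)f(m')/m'$. Hence
\[
I\le f(m')-Dm'<\frac{f(m')}\kappa\le\frac{m'}{m}\,\frac{f(m)}\kappa .
\]
Within the range of the theorem, every such plateau thus forces a constant of order $J\kappa$ on the pair $f_0,f_1$ at long horizons.
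\end{remark}

\subsection{Oracle equivalence}

By corollary \ref{cor:exact}, regularity of the oracle curve alone cannot give a constant close to one. The next theorem identifies what else is needed.

\begin{theorem}[Characterization of oracle equivalence]\label{thm:equiv}
Let $\cC$ be a shape class and let $J\ge2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cC$ has unique continuation.
\item[(b)] For all $L\ge1$, $\beta\in(0,1/2]$ and $\epsilon>0$, there are $\rho>0$ and $C<\infty$ with the following property. For every $T$ and $p$ there is a master such that, on any problem, with probability at least $1-p$, if $R_*$ is $(L,\beta)$-regular up to $T$ and the regret curves are $\rho$-close to $\cC$ at horizon $T$, then
\[
\Reg(T)\le(1+\epsilon)\min_jR_j(T)+C\,w(T).
\]
\end{enumerate}
Under (a), the master can be taken to be algorithm \ref{alg:extra} for all $T$ above a constant.
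\end{theorem}

The constants $\rho$ and $C$ depend only on $(\cC,J,L,\beta,\epsilon)$. In particular the environment and the base algorithms may vary with $T$, and misspecification gaps may be arbitrarily small.

\subsection{Comments on the nature of the results: comparison vs.\ extrapolation}

Theorem \ref{thm:equiv} covers problems on which every early comparison picks the wrong algorithm. Take two curves proportional to $u^{2/3}$ and $u^{2/3}/2+u$. The second is ahead during the first eighth of the horizon, and it ends $50\%$ worse.

\citet{bibaut} suggested that an oracle-equivalent master would have to avoid identifying the best index. For concave curves the opposite holds, because
\begin{equation}\label{eq:concave}
\Reg(T)\ge\sum_{j}\frac{n(j,T)}T\,R_j(T).
\end{equation}
An oracle-equivalent master must therefore give almost all rounds to algorithms that are nearly best at time $T$, so it must find one early. Inequality \eqref{eq:concave} also shows why $T$ must be known. In the example, a master that is nearly optimal at time $T/64$ has given about $T/64$ rounds to the second algorithm, and it cannot then be nearly optimal at time $T$.

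\section{Examples of regular curves and of shape classes}\label{sec:examples}

\paragraph{Unknown polynomial rates.} Suppose that $cn^\alpha\le R_*(n)\le Lcn^\alpha$ for $n\le T$, with $c$ and $\alpha\le1-\beta$ unknown. Then $R_*$ is $(L,\beta)$-regular. A single master has regret $\mathcal O(JR_*(T)+Jw(T))$ on all such problems.

\paragraph{Sieves of policy classes.} Regularity can also be obtained from upper bounds alone, by adding a penalty to each curve as EnsBFC does. Let algorithm $j=0,1,\dots$ propose policies in a class whose best value is $\Vs-\Delta_j$.

\begin{corollary}[Bias-variance trade-off]\label{cor:sieve}
Let $T\ge2$ and $J=\lfloor\log_2T\rfloor+1$. Suppose that $\Delta_{j+k}\le\Delta_j/2$ for all $j$, for a known integer $k\ge1$. Suppose also that, with probability at least $1-p$, $R_j(n)\le\Delta_jn+\sqrt{2^jn}$ for all $j<J$ and $n\le T$. Then a master satisfies, with probability at least $1-2p$,
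\[
\Reg(T)\le2\cdot16^{k+2}J\Big(\inf_{j\ge0}\big(\Delta_jT+\sqrt{2^jT}\big)+20w(T)\Big).
\]
\end{corollary}

If $\Delta_j\asymp2^{-sj}$, the bound is $\widetilde{\mathcal O}(T^{(1+s)/(1+2s)})$, and $s$ enters the master only through $k$. Without a condition on the $\Delta_j$, such a bound is impossible \citep{marinov}. \citet{krishnamurthy} study a related trade-off for masters built from regression oracles.

\paragraph{Mixtures of power laws.} The functions $u\mapsto\int u^\alpha\,\nu(d\alpha)$, with $\nu$ a finite positive measure on $[\gamma,\gamma']$, form a shape class. Closedness follows from weak compactness, since the mass of $\nu$ is the value at $u=1$. These functions are analytic on $(0,1]$, so the class has unique continuation. Oracle equivalence thus holds without knowledge of the exponents or of their number.

\paragraph{Completely monotone learning curves.} If the regret per round is a mixture of decaying exponentials, the cumulative regret is a Bernstein function. Bernstein functions are analytic on $(0,\infty)$ and are preserved by pointwise limits \citep[chapter 3]{schilling}. By concavity, a sequence of them that is bounded at $1$ has a pointwise convergent subsequence. Hence their restrictions to $[0,1]$ that satisfy item 1 of definition \ref{def:shape} form a shape class with unique continuation. Extrapolating such curves is an idea that goes back to \citet{good}.

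\paragraph{Smoothness is not enough.} If a shape class contains both $u^\alpha$ and a perturbation of it by a bump supported away from $0$, oracle equivalence fails, however smooth the bump.

\section{Discussion}

Two separate obstacles stand between bandit model selection and the guarantees of cross-validation. The first is that the master must learn how much exploration it can afford. It can do so when the oracle keeps improving, and the optimal price is then the factor $1+(J-1)/\beta$. The second is that, to remove this factor, it must predict the winner from a negligible part of the horizon. Within the framework of shape classes, this is possible exactly under unique continuation.

The results have limits. The bounds are informative about the ratio to $R_*(T)$ only when $R_*(T)$ exceeds the noise level $w(T)$. Regularity and closeness to a shape class are hypotheses on the realized curves, and we do not propose tests for them. A curve such as $\min(n,d\sqrt n)$ with $d$ large begins with a plateau, and for it theorem \ref{thm:upper} retains the quadratic term. Finally, the constants in theorem \ref{thm:equiv} come from a compactness argument. Making them explicit for a given class would show how fast $J$ may grow with $T$.

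\appendix

\section{Proof of theorem \ref{thm:upper}}

Let $\Omega$ be the event that, for all $j\in[J]$ and all integers $0\le s<u$,
\begin{equation}\label{eq:omega}
\big|S_j(u)-S_j(s)-(u-s)\Vs+R_j(u)-R_j(s)\big|\le w(u).
\end{equation}
The expression inside the absolute value is a sum of $u-s$ martingale differences, each with conditional range at most $1$. By the Azuma-Hoeffding inequality, \eqref{eq:omega} fails for a given $(j,s,u)$ with probability at most $2\exp(-2w(u)^2/u)\le p/(2Ju^3)$. Summing gives $P[\Omega^c]\le p\pi^2/12<p$. The rest of the proof is deterministic. It uses only \eqref{eq:omega} and the fact that the regret curves have increments in $[0,1]$.

In the next two lemmas we fix a round $t$ of FCB and use the notation of algorithm \ref{alg:fcb}. We write $w:=w(t)\ge1$ and $\delta:=\Vs-\widehat V$. We let $n$ be the internal time of the selected algorithm before the round.

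\begin{lemma}[One round of FCB]\label{lem:round}
On $\Omega$, we have $\delta\ge0$ and, for every $i\in[J]$,
\begin{align}
&R_i(u)-R_i(s)\ge\delta(u-s)-2w&&\text{for }0\le s\le u\le n_i,\label{eq:slope}\\
&|G_i-R_i(n_i)+\delta n_i|\le w,\label{eq:G}\\
&R_i(n_i)>H-w&&\text{if }n_i<n.\label{eq:behind}
\end{align}
Moreover, for $0\le s\le m\le n$,
\begin{align}
&R_*(m)\le\delta m+b+3w,\label{eq:line}\\
&R_*(m)-R_*(s)\ge\delta(m-s)-2w\qquad\text{if }R_*(m)\le H-w.\label{eq:oracleslope}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:omega} and the monotonicity of $R_i$, every ratio in the definition of $\widehat V$ is at most $\Vs$. So $\delta\ge0$. For $s<u\le n_i$,
\[
(u-s)\widehat V\ge S_i(u)-S_i(s)-w\ge(u-s)\Vs-R_i(u)+R_i(s)-2w,
\]
which is \eqref{eq:slope}. Inequality \eqref{eq:G} follows from \eqref{eq:omega} with $s=0$ and $u=n_i$. If $n_i<n$, the selection rule implies $G_i>H$, and \eqref{eq:G} gives \eqref{eq:behind}.

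Let $\ell$ minimize $G_i$. Then $G_\ell\le b\le H$, so $n_\ell\ge n\ge m$. By \eqref{eq:slope} and \eqref{eq:G},
\[
R_*(m)\le R_\ell(m)\le R_\ell(n_\ell)-\delta(n_\ell-m)+2w\le\delta m+b+3w.
\]

Finally, suppose that $R_*(m)\le H-w$, and let $i$ satisfy $R_i(m)=R_*(m)$. If $n_i<m$, then \eqref{eq:behind} gives $R_i(m)>H-w$, a contradiction. So $n_i\ge m$. Since $R_*(m)-R_*(s)\ge R_i(m)-R_i(s)$, inequality \eqref{eq:oracleslope} follows from \eqref{eq:slope}.
\end{proof}

\begin{lemma}[A budget that is too small implies a plateau]\label{lem:plateau}
On $\Omega$, if $R_*(n)>H-w$, there is a $(\kappa,\theta)$-plateau $m<n$ with $R_*(m)\ge\kappa w$ and $\delta\le2R_*(m)/m$.
\end{lemma}

\begin{proof}
Let $m<n$ be the largest integer with $R_*(m)\le H-w$. The increments of $R_*$ are at most $1\le w$, so
\[
R_*(m)>H-2w=\kappa b+(8\kappa/\theta-2)w .
\]
In particular $R_*(m)\ge\kappa w$ and $m\ge1$. Since $\kappa\ge2$, we also get $b<R_*(m)/\kappa-(8/\theta-1)w$. Inserting this in \eqref{eq:line} yields
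\[
\delta m>(1-1/\kappa)R_*(m)+(8/\theta-4)w\ge(1-1/\kappa)R_*(m)+4w/\theta .
\]
For $s\le(1-\theta)m$, inequality \eqref{eq:oracleslope} now gives
\[
R_*(m)-R_*(s)\ge(1-s/m)\,\delta m-2w>(1-1/\kappa)(1-s/m)R_*(m)+2w.
\]
As $w\ge w(m)$, the time $m$ is a plateau. Taking $s=0$ in \eqref{eq:oracleslope} gives $\delta m\le R_*(m)+2w\le2R_*(m)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Work on $\Omega$. Fix $T$, and let $i$ satisfy $R_i(T)=R_*(T)$. Algorithm $i$ contributes at most $R_*(T)$ to $\Reg(T)$.

Let $j\ne i$ be selected at least once, and consider the last round $t\le T$ at which this happens. With the notation of that round, $n(j,T)=n+1$ and $G_j\le H$. By \eqref{eq:G},
\begin{equation}\label{eq:contribution}
R_j(n(j,T))\le H+\delta n+2w .
\end{equation}
We distinguish three cases.

\paragraph{Case 1: $n_i\ge n$.} The quantity $R_i(n_i)-\delta n_i+2w$ is nonnegative by \eqref{eq:slope}, and it is at least $G_i$ by \eqref{eq:G}. It is therefore at least $b$, so $b\le R_*(T)-\delta n+2w$. Then \eqref{eq:contribution} gives
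\[
R_j(n(j,T))\le\kappa R_*(T)-(\kappa-1)\delta n+(2\kappa+8\kappa/\theta+2)w\le\kappa R_*(T)+10\kappa w/\theta .
\]

\paragraph{Case 2: $n_i<n$ and $R_*(n)\le H-w$.} By \eqref{eq:behind}, $H<R_*(T)+w$. By \eqref{eq:oracleslope} with $m=n$ and $s=0$, $\delta n\le R_*(T)+2w$. Hence $R_j(n(j,T))\le2R_*(T)+5w$, which is within the bound of case 1.

\paragraph{Case 3: $n_i<n$ and $R_*(n)>H-w$.} Again $H<R_*(T)+w$. Lemma \ref{lem:plateau} gives $\delta\le2\psi_T(t)$, so
\[
R_j(n(j,T))\le R_*(T)+3w+2n\psi_T(t).
\]
Since $\psi_T$ is nonincreasing, $n\psi_T(t)$ is at most the sum of $\psi_T(\tau)$ over the rounds $\tau\le T$ given to $j$.

\medskip
These sets of rounds are disjoint for different $j$. Summing over $j$ and using $w\le w(T)$ proves the theorem.
\end{proof}

\section{Proofs of corollaries \ref{cor:regular} and \ref{cor:sieve}}

\begin{lemma}[Regular curves have no plateau]\label{lem:regular}
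Let $R_*$ be $(L,\beta)$-regular up to $T$. There is no $(\kappa,\theta)$-plateau $m\le T$ if $\kappa\ge(2L)^{1/\beta}$, nor if $L=1$ and $1/\kappa\le(1-\theta)\beta$.
\end{lemma}

\begin{proof}
Suppose that $m\le T$ is a plateau. Let $u\in(0,1-\theta]$ and $s:=\lfloor um\rfloor$. Definition \ref{def:plateau} gives
\[
R_*(s)<\big(u+(1-u)/\kappa\big)R_*(m)-2w(m).
\]
Regularity at $s+1\le m$ gives $R_*(s)\ge R_*(s+1)-1\ge L^{-1}u^{1-\beta}R_*(m)-2w(m)$. Therefore
\[
L^{-1}u^{1-\beta}<u+(1-u)/\kappa .
\]
For $u=(2L)^{-1/\beta}\le1/2$, the left-hand side equals $2u$, so $\kappa<(2L)^{1/\beta}$. If $L=1$, take $u=1-\theta$. Then $u^{1-\beta}-u=u(u^{-\beta}-1)\ge u\beta\theta$, so $(1-\theta)\beta<1/\kappa$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:regular}]
In both cases $\Plat(T)=0$ by lemma \ref{lem:regular}. In case (i), $10\kappa/\theta=10(1+\epsilon)^2/(\beta\epsilon)\le40/(\beta\epsilon)$. In case (ii), $1+(J-1)\kappa\le J\kappa$.
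\end{proof}

\begin{proof}[Proof of corollary \ref{cor:sieve}]
Let $q_j(n):=\min(n,\sqrt{2^jn})$, whose increments lie in $[0,1]$. Run FCB on algorithms $0,\dots,J-1$. In the computations of the master only, replace the $n$-th reward $Y$ of algorithm $j$ by $(Y+1-q_j(n)+q_j(n-1))/2\in[0,1]$. Relative to $(\Vs+1)/2$, the regret curves become $R'_j=(R_j+q_j)/2$. Their increments lie in $[0,1]$, and \eqref{eq:omega} holds for them on $\Omega$. So corollary \ref{cor:regular} applies to them.

Let $r(n):=\inf_{j\ge0}(\Delta_j+\sqrt{2^j/n})$. This function is nonincreasing and at most $2$. On the event in the statement, $\Delta_jn\le R_j(n)\le\Delta_jn+q_j(n)$ for $j<J$ and $n\le T$. We claim that
\[
n\,r(n)/4\le R'_*(n)\le n\,r(n)\qquad\text{for }1\le n\le T.
\]
The lower bound holds because $\Delta_j+q_j(n)/n\ge\min(r(n),1)\ge r(n)/2$. For the upper bound, indices $j<J$ satisfy $R'_j(n)\le\Delta_jn+\sqrt{2^jn}$, and indices $j\ge J$ satisfy $\sqrt{2^jn}\ge n\ge R'_*(n)$.

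Replacing $j$ by $j+k$ shows that $r(2^{k+2}n)\le r(n)/2$. Hence $r(m)\le2(s/m)^\beta r(s)$ for $s\le m$, with $\beta:=1/(k+2)$. It follows that $R'_*$ is $(8,\beta)$-regular up to $T$. Apply corollary \ref{cor:regular}(ii) with $\kappa=16^{k+2}$, and use $R_j\le2R'_j$.
\end{proof}

\section{Proofs of theorem \ref{thm:lower} and corollary \ref{cor:exact}}

As in \citet{abbasi} and \citet{pacchiano2020a}, one base algorithm becomes optimal just after the point where a thrifty master would drop it. To make the argument apply to every CB algorithm, we hide the optimal policy with the secret sharing scheme of \citet{shamir}.

\begin{proof}[Proof of theorem \ref{thm:lower}]
Set
\[
N:=\lceil8Jf(m)\rceil,\qquad c:=Jf(m)/N,\qquad c':=c-J\delta,\qquad d:=\lceil(1-\epsilon)N/J\rceil .
\]
We have $f(m)\ge1$ and, by concavity, $f(n)\le n/(16J)$. Therefore $N<16Jf(m)\le m$, $c\in(1/16,1/8]$ and $c'\ge(1-\epsilon)c$.

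\paragraph{Step 1: the environments.} Let $\mathbb F$ be a finite field of even cardinality at least $T^3$. Choose an injective map $g:\mathbb F\to[0,1]$ as follows. Half of its values lie above $1/2$, with average $1/2+2J\delta$. The other half lie below $1/2$, with average $1/2-2c$. The overall average is $1/2-c'$.

The context $(i,x,z)$ is uniform on $[J]\times\mathbb F\times\mathbb F$, and we call $i$ its type. Action 1 always pays $1/2$. Action 2 pays $0$ on type $1$, and $g(U)$ on the other types. In $\cE_0$, $U$ is fresh uniform noise on $\mathbb F$.

The alternatives $\cE_{j,\phi}$ are indexed by $j\in\{2,\dots,J\}$ and by the polynomials $\phi$ over $\mathbb F$ of degree less than $d$. They differ from $\cE_0$ only in that $U=\phi(x)+z$ on contexts of type $j$.

In $\cE_0$, action 1 is optimal and $\Vs=1/2$. In $\cE_{j,\phi}$, the optimal policy plays action 2 exactly when $i=j$ and $g(\phi(x)+z)>1/2$. Since $\phi(x)+z$ is uniform, $\Vs=1/2+\delta$.

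\paragraph{Step 2: the base algorithms.} At internal time $n\le m$, algorithm 1 plays action 2 on type $1$ with probability $2J(f(n)-f(n-1)-\delta)\in[0,1]$. In every other situation it plays action 1. Thus $R_1=f_0$ under $\cE_0$, and $R_1(n)=f_0(n)+\delta n$ under the alternatives.

During its first $N$ rounds, algorithm $j\ge2$ plays action 2 exactly on type $j$. If it has then seen $d$ distinct values of $x$ on that type, it interpolates a polynomial $\widehat\phi$ of degree less than $d$ through the first $d$ corresponding points $(x,g^{-1}(Y)-z)$. Otherwise it sets $\widehat\phi=0$. From then on, it plays action 2 exactly when $i=j$ and $g(\widehat\phi(x)+z)>1/2$.

Under $\cE_0$, each of the first $N$ rounds of algorithm $j\ge2$ costs $c/J-\delta$. For $n\le N$, this gives $R_j(n)\ge f(n)-\delta n=f_0(n)$. For $n>N$, it gives $R_j(n)\ge f(m)-\delta N\ge I\ge f_0(n)$. Hence $R_*=f_0$.

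Under $\cE_{j,\phi}$, each of the first $N$ rounds of any algorithm other than the first costs $c/J$. Its regret at time $n$ is then at least $\min(cn/J,f(m))\ge f_1(n)$. Also $R_1\ge f_1$, with equality up to $m$. If algorithm $j$ sees $d$ distinct points, then $\widehat\phi=\phi$ and $R_j(n)=f(m)$ for all $n\ge N$, so $R_*=f_1$.

By Chernoff's bound, fewer than $d$ contexts of type $j$ occur in $N$ rounds with probability at most $\exp(-\epsilon^2N/(2J))\le1/(2T)$. The probability that two of $T$ contexts share the same $x$ is at most $T^2/(2|\mathbb F|)\le1/(2T)$. This proves (i).

\paragraph{Step 3: every type must be probed.} Consider any CB algorithm. Let $M_j(t)$ be the number of rounds up to $t$ in which it plays action 2 on type $j$. Fix $j\ge2$. The conditional expected regret of a round given the past is nonnegative, so the pseudo-regret under $\cE_{j,\phi}$ is at least
\begin{equation}\label{eq:probe}
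\sum_{t=1}^TE_{j,\phi}\Big[\mathbf 1\{M_j(t-1)<d\}\,\big(1/2+\delta-Y(t)\big)\Big],
\end{equation}
where $Y(t)$ is the reward of round $t$.

Draw $\phi$ uniformly. Given its values at fewer than $d$ points, its value at any other point is uniform. Hence, when the $T$ contexts have distinct $x$ coordinates, the runs under $\cE_{j,\phi}$ and $\cE_0$ can be coupled so as to agree in every round $t$ with $M_j(t-1)<d$. The integrands in \eqref{eq:probe} take values in an interval of length $1$. After averaging over $\phi$, each term is therefore within $1/(2T)$ of the same expectation under $\cE_0$.

Under $\cE_0$, the conditional mean of $Y(t)$ given the past is at most $1/2$. So the average of \eqref{eq:probe} is at least $\delta T\,P_0[M_j(T)<d]-1/2$. The hypothesis in (ii) then forces $P_0[M_j(T)<d]<\epsilon$.

\paragraph{Step 4: the cost under $\cE_0$.} The pseudo-regret under $\cE_0$ equals
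\[
c'\sum_{j\ge2}E_0[M_j(T)]+\tfrac12E_0[M_1(T)].
\]
The first term is at least $(J-1)c'(1-\epsilon)d\ge(1-\epsilon)^3(J-1)f(m)$. This is the claim for arbitrary algorithms.

For a master, the second term equals $E_0[R_1(n(1,T))]$, which is at least $I\,P_0[n(1,T)\ge m]$. We may assume that the pseudo-regret is at most $Jf(m)\le m/16$, since otherwise the claim holds. Whatever $\widehat\phi$ is, an algorithm $j\ge2$ plays action 2 on at least half of the contexts of type $j$. Each of its rounds thus costs at least $c'/(2J)\ge1/(64J)$. If $n(1,T)<m$, there are at least $T/2$ such rounds. By Markov's inequality, $P_0[n(1,T)<m]\le8Jm/T\le\epsilon$. The second term is then at least $(1-\epsilon)I$, which completes the proof.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:exact}]
Apply corollary \ref{cor:regular}(i) with $p=1/T$. The exceptional events contribute at most $2$ to $E[\Reg(T)]$, and $w(T)=o(T^a)$. So every $C>1+(J-1)/\beta$ is achievable.

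For the converse, take $f(n)=n^{1-\beta}/(16J)$ and $m=\lfloor T^{a'}\rfloor$, with $a/(1-\beta)<a'<1$. Both $f_0(n)/n^{1-\beta}$ and $f_1(n)/n^{1-\beta}$ are nonincreasing, so both curves are $(1,\beta)$-regular. As $T\to\infty$,
\[
I\sim\beta f(m),\qquad T^a=o(f(m)),\qquad f(m)=o(\delta T).
\]
For any fixed $\epsilon$, the hypotheses of theorem \ref{thm:lower} hold for large $T$.

Under each alternative, $\min_jE[R_j(T)]\le f(m)+1$. A master achieving $C$ therefore has pseudo-regret $o(\delta T)$ under the alternatives. Theorem \ref{thm:lower}(ii) then gives
\[
CI+T^a\ge(1-\epsilon)^3\big(I+(J-1)f(m)\big).
\]
Divide by $I$, let $T\to\infty$, and then let $\epsilon\to0$. This yields $C\ge1+(J-1)/\beta$. For arbitrary algorithms, the same argument yields $C\ge(J-1)/\beta$.
\end{proof}

\section{Proof of theorem \ref{thm:equiv}}

Every $f\in\cC$ is nondecreasing and subadditive, with $f(u)\le u^\gamma f(1)$. Hence $|f(u)-f(u')|\le f(1)|u-u'|^\gamma$. By the Arzel\`a-Ascoli theorem, the sets $\{f\in\cC:f(1)\le a\}$ are compact in the uniform norm. The criterion in algorithm \ref{alg:extra} is thus continuous with compact sublevel sets, and it has a minimizer. The next lemma is the classical fact that uniqueness on a compact set implies stability.

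\begin{lemma}[Stable extrapolation]\label{lem:stable}
Suppose that $\cC$ has unique continuation, and let $\eta',\epsilon'\in(0,1)$. There are $\rho_0>0$ and $T_1$ such that the following holds for $T\ge T_1$. If $f,g\in\cC$ and $c\in\mathbb R$ satisfy $f(1),g(1)\le2$ and
\[
|f(n/T)-g(n/T)-cn/T|\le3\rho_0\qquad\text{for }0\le n\le\lceil\eta'T\rceil,
\]
then $|f(1)-g(1)-c|\le\epsilon'$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(f_k,g_k,c_k)$ with $\rho_0\to0$ and $T\to\infty$. Taking $n=\lceil\eta'T\rceil$ shows that $c_k$ is bounded. Along a subsequence, $(f_k,g_k,c_k)$ converges to some $(f,g,c)$ with $f,g\in\cC$. By uniform convergence and continuity, $f(u)-g(u)=cu$ on $[0,\eta']$, while $|f(1)-g(1)-c|\ge\epsilon'$. This contradicts unique continuation.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
We may assume $\epsilon\le1$. Let $\kappa:=(2L)^{1/\beta}$. Choose $\eta$, then $\eta'$, then $\epsilon'$ in $(0,1)$ such that
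\[
4J\kappa\,\eta^\gamma\le\frac\epsilon2,\qquad4(\eta')^\gamma\le\frac\eta{4JL},\qquad\epsilon'=\frac{\epsilon\eta'}8 .
\]
In particular $\eta'\le\eta/(2J)$. Let $\rho:=\min(\rho_0,\epsilon')$, with $\rho_0$ from lemma \ref{lem:stable}. Then $\rho\le\eta'/2$.

Write $w:=w(T)$ and $B:=R_*(T)$. The notation $\mathcal O(\cdot)$ hides constants that depend only on $(\cC,J,L,\beta,\epsilon)$. We may assume that $T$ exceeds any such constant, because otherwise every master has $\Reg(T)\le T=\mathcal O(w)$. We work on $\Omega$, and suppose that the regularity and closeness hypotheses hold. The functions in \eqref{eq:close} satisfy
\[
u\,h_j(1)\le h_j(u)\le u^\gamma h_j(1).
\]

\paragraph{Step 1: the pilot is cheap.} Let $i$ satisfy $R_i(T)=B$. By \eqref{eq:close}, $h_i(1)\le2(B+w)$. For $u\in[\eta',1]$ and $n\le uT$, it follows that
\begin{equation}\label{eq:early}
R_i(n)\le(u^\gamma+\rho)h_i(1)+w\le4u^\gamma B+5w .
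\end{equation}
Corollary \ref{cor:regular}(ii), together with \eqref{eq:early} at $u=\eta$, gives
\begin{equation}\label{eq:pilot}
\Reg(T_0)\le J\kappa\,(4\eta^\gamma B+25w)\le\epsilon B/2+\mathcal O(w).
\end{equation}

\paragraph{Step 2: the retained algorithms have moderate regret.} For $j\in\mathcal S$,
\[
(\eta'-\rho)h_j(1)-w\le R_j(\lceil\eta'T\rceil)\le\Reg(T_0).
\]
By \eqref{eq:pilot},
\begin{equation}\label{eq:scale}
h_j(1)\le B/\eta'+\mathcal O(w)\qquad\text{for }j\in\mathcal S.
\end{equation}

\paragraph{Step 3: the best algorithm is retained, or $B=\mathcal O(w)$.} Consider the algorithm played most often in the pilot, and the last pilot round $t$ given to it. Its internal time before that round is $n\ge T_0/J-1\ge\eta T/(2J)\ge\eta'T$. In particular $\mathcal S$ is nonempty.

There is no plateau, by lemma \ref{lem:regular}. So lemma \ref{lem:plateau} shows that $R_*(n)\le H-w(t)$ in that round. Suppose that $i\notin\mathcal S$. Then $n_i<\eta'T\le n$, and \eqref{eq:behind} gives $R_i(n_i)>R_*(n)$. Using regularity on the left and \eqref{eq:early} with $u=\eta'$ on the right, we obtain
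\[
\frac{\eta B}{2JL}-w\le R_*(n)<R_i(n_i)\le\frac{\eta B}{4JL}+5w .
\]
Hence $B=\mathcal O(w)$. By \eqref{eq:close}, \eqref{eq:pilot} and \eqref{eq:scale}, we then have $\Reg(T)\le\Reg(T_0)+R_{\widehat\jmath}(T)=\mathcal O(w)$, as required. From now on we assume $i\in\mathcal S$.

\paragraph{Step 4: the forecasts are accurate.} For $j\in\mathcal S$, let $v_j:=\Vs-c_j/T$ and $\sigma_j:=h_j(1)+2w/\rho$. By \eqref{eq:omega} and \eqref{eq:close},
\[
|S_j(n)-nv_j+f_j(n/T)|\le\rho\sigma_j\qquad\text{for }n\le T.
\]
The criterion of algorithm \ref{alg:extra} is thus at most $2\rho\sigma_j$ at $(v_j,f_j)$, and so also at $(\widehat v_j,\widehat f_j)$. It follows that $\widehat f_j(1)\le2\sigma_j$ and
\[
\big|\widehat f_j(n/T)-f_j(n/T)-n(\widehat v_j-v_j)\big|\le3\rho\sigma_j\qquad\text{for }n\le\lceil\eta'T\rceil .
\]
Apply lemma \ref{lem:stable} to $\widehat f_j/\sigma_j$, $f_j/\sigma_j$ and $c=T(\widehat v_j-v_j)/\sigma_j$. It shows that the forecast $T\widehat v_j-\widehat f_j(1)$ is within $\epsilon'\sigma_j$ of $Tv_j-f_j(1)=T\Vs-h_j(1)$. By \eqref{eq:close} and \eqref{eq:scale},
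\[
\big|T\widehat v_j-\widehat f_j(1)-\big(T\Vs-R_j(T)\big)\big|\le2\epsilon'\sigma_j\le\epsilon B/4+\mathcal O(w).
\]
Since $i\in\mathcal S$ and $\widehat\jmath$ maximizes the forecast, $R_{\widehat\jmath}(T)\le(1+\epsilon/2)B+\mathcal O(w)$. Finally, $\Reg(T)\le\Reg(T_0)+R_{\widehat\jmath}(T)$, and \eqref{eq:pilot} gives (b).
\end{proof}

\begin{proof}[Proof that (b) implies (a)]
Suppose that $f(u)-g(u)=cu$ on $[0,u_0]$ but not on $[0,1]$. Exchanging $f$ and $g$ if necessary, assume $c\ge0$. Rescaling time by item 2 of definition \ref{def:shape}, assume $f(1)\ne g(1)+c$.

By item 1, a nonzero member of $\cC$ is bounded below by a positive multiple of $u^{\gamma'}$, so it is not linear near $0$. If one of $f,g$ were zero, the other would be linear near $0$, hence zero, and then $c=0$. This is excluded, so both are nonzero.

Let $h$ and $h'$ be the two functions $f$ and $u\mapsto g(u)+cu$, labeled so that $0<h(1)<h'(1)$. They agree on $[0,u_0]$. Put $L:=1+c/g(1)$ and $\beta:=\min(1-\gamma',1/4)$. Concavity gives $g(u)\ge(g(u)+cu)/L$. Together with item 1, this shows that
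\begin{equation}\label{eq:hregular}
h(\lambda u)\ge L^{-1}\lambda^{1-\beta}h(u)\qquad\text{for }\lambda,u\in[0,1],
\end{equation}
and likewise for $h'$.

Define
\[
R(n):=\min\big(n^{1-\beta},\,T^{2/3}h(n/T)\big),\qquad R'(n):=\min\big(n^{1-\beta},\,T^{2/3}h'(n/T)\big).
\]
These curves are concave, with increments in $[0,1]$. By \eqref{eq:hregular}, their minimum is $(L,\beta)$-regular up to $T$. The truncation by $n^{1-\beta}$ matters only for $n=\mathcal O(T^{8/9})$, where it changes the curves by $o(T^{2/3})$. So for any fixed $\rho>0$, they are $\rho$-close to $\cC$ when $T$ is large.

Take two actions with rewards $1$ and $0$, so that $\Vs=1$. An algorithm that plays the second action with probability $R(n)-R(n-1)$ at internal time $n$ has regret curve $R$, and similarly for $R'$. For $i\in\{1,2\}$, let problem $i$ be the one where algorithm $i$ has curve $R$ and all the others have curve $R'$.

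The first $\lfloor u_0T\rfloor$ rounds of a master have the same law in both problems. For some $i\in\{1,2\}$, algorithm $i$ therefore receives at most half of these rounds with probability at least $1/2$. On that event, in problem $i$, inequality \eqref{eq:concave} gives
\[
\Reg(T)\ge T^{2/3}\Big(h(1)+\frac{\lfloor u_0T\rfloor}{2T}\big(h'(1)-h(1)\big)\Big),
\]
whereas $R_*(T)=T^{2/3}h(1)$. Take $p=1/4$ and $\epsilon=u_0(h'(1)-h(1))/(4h(1))$. Since $w(T)=o(T^{2/3})$, statement (b) fails for large $T$, whatever $\rho$ and $C$ are.
\end{proof}

\end{document}
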